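# Beyond equidistance: characterizing nondominated representations of compact biobjective frontiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Representation Problem (DRP) asks for a subset of a nondominated set that has small coverage error, high uniformity and few points. Kidd, Lusby and Larsen proposed a sufficient condition, based on equal spacing, for a subset to be a nondominated solution to this problem. We show that their condition can fail on discrete frontiers, and we replace it by one that is necessary and sufficient on every compact biobjective frontier. The new condition comes from an exact dual for the three quality measures together, whose solutions are walks along the frontier. For problems with finitely many feasible points it is also optimal on every instance: up to an absolute constant factor, no other certificate of nondominance uses fewer single-objective solver calls. Finally, recognizing nondominated representations of biobjective 0–1 linear programs is $\Pi_2^p$-complete, even for three-point representations that satisfy the equal spacing condition.

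## 1 Introduction

A decision maker faced with two conflicting objectives can inspect only a few nondominated points. Following Sayın (2000), such a sample is usually judged by how closely it approximates the frontier, how far apart its points are, and how many points it has. These criteria conflict as well. This paper concerns how to tell that a given sample cannot be improved in one of them without a loss in another.

Let $Y\subset\mathbb R^2$ be the set of feasible points of a biobjective minimization problem, and let $N$ be its nondominated set. We assume throughout that **$N$ is compact** and has at least two points. Compactness holds, for instance, when $Y$ is finite or a polytope. Let $d$ be the $\ell_p$ distance, with $p\in\{1,2,\infty\}$. For a finite nonempty $S\subseteq N$ and a compact nonempty $P\subseteq N$, put

$$\Gamma(S,P)=\max_{y\in P}\min_{s\in S}d(y,s),\qquad \Delta(S)=\min_{s,s'\in S,\ s\ne s'}d(s,s'),$$

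with $\Delta(S)=\infty$ if $|S|=1$. The *coverage error* of $S$ is $\Gamma(S)=\Gamma(S,N)$, and its *uniformity* is $\Delta(S)$. A *representation* is a finite subset of $N$ with at least two points. The DRP is

$$\min\Gamma(R),\qquad \max\Delta(R),\qquad \min|R|\qquad\text{over all representations }R.$$

A set $S$ *dominates* $R$ if it is at least as good in all three measures and better in one.

The main theorem of Kidd et al. (2020) asserts that $R$ is nondominated whenever its points, interleaved with the worst covered points, are equally spaced from one end of $N$ to the other. They leave a characterization of the nondominated solutions open. We address four questions.

1. *When does equal spacing imply nondominance?* It does when $N$ is connected, but the implication can fail when $N$ has five points (Example 1 and Proposition 1).

2. *Is there a condition that is both necessary and sufficient?* We give one for every compact $N$ (Theorem 2). It rests on a duality with no gap (Theorem 1), which treats coverage, uniformity and cardinality jointly.

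3. *Could another condition be cheaper to verify?* For finite $Y$, only by a constant factor. Apart from two trivial representations, the size of our dual solutions is always within an absolute constant factor of the least number of solver calls that certify nondominance (Theorem 3).

4. *Can nondominance be decided in polynomial time with the help of an integer programming solver?* Not for general biobjective 0–1 linear programs, unless the polynomial hierarchy collapses (Theorem 4).

Section 2 reviews earlier work. Section 3 answers the first question, Section 4 the second, and Section 5 the last two. Section 6 concludes.

## 2 Review of existing results

One line of work assumes that $N$ is given as a list. Vaz et al. (2015) give polynomial algorithms for biobjective subset selection under coverage, uniformity, the $\varepsilon$-indicator and their combinations. Cabello (2021) and Dupin (2023) give fast algorithms for coverage alone and uniformity alone, respectively. Boehmer and Wittmann (2025) show that both problems are NP-hard for three objectives under the Manhattan distance. Weuste and Stiglmayr (2026) study the DRP for polyhedral ordering cones. With two objectives and the full list, dynamic programming can test whether a representation is nondominated. We want a condition that also applies to infinite frontiers, and that inspects no more of a finite frontier than it must.

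A second line of work treats $N$ as implicit. Schwind et al. (2016) study the complexity of choosing representatives in multiobjective constraint optimization. Demirović and Schwind (2020) optimize a coverage-type criterion for two objectives through solver calls, without listing $N$.

The closest work is that of Kidd et al. (2020). Besides the equal spacing condition, they bound coverage and uniformity in terms of each other, and they evaluate $\Gamma(R)$ with $O(|R|)$ solver calls by their Voronoi cut method. All our references to their statements are to the manuscript dated 1 January 2020.

We borrow two ideas. First, constraints on the number of chosen points in intervals become difference constraints on cumulative counts, and these are dual to a path problem (Veinott and Wagner, 1962). Farber (1984) develops a related linear programming duality for domination and independent domination. For finite $N$, Theorem 1 can be derived from the classical path duality. Our proof also bounds the size of the dual solution independently of $|N|$, which is what infinite frontiers and Theorem 3 require. Second, measuring an instance by its shortest certificate is standard in adaptive analysis; see Demaine et al. (2000).

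## 3 Equidistant representations

Order $N$ from left to right by the first objective. Let $\hat y^1$ and $\hat y^2$ be its first and last points, and put $E=\{\hat y^1,\hat y^2\}$. We use the following standard fact (see Vaz et al., 2015), often without mention.

**Lemma 1** *If $a\le b\le c\le e$ in $N$, then $d(b,c)\le d(a,e)$, with equality only if $a=b$ and $c=e$.*

**Proof:** Along $N$ the first coordinate strictly increases and the second strictly decreases. Moving either point outwards therefore increases both absolute coordinate differences. □

Thus $E$ is the only representation of maximum uniformity. If $N$ is finite, then $N$ is the only representation with coverage error zero. Both are nondominated, and we call every other representation *proper*. The next lemma lets us admit single points as competitors.

**Lemma 2** *If a one-point set dominates a representation $R\neq E$, then so does $E$.*

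**Proof:** Let $\{y\}$ dominate $R$. Every $z\le y$ satisfies $d(\hat y^1,z)\le d(\hat y^1,y)$, and every $z\ge y$ satisfies $d(z,\hat y^2)\le d(y,\hat y^2)$. Hence $\Gamma(E)\le\Gamma(\{y\})\le\Gamma(R)$. Moreover $|E|\le|R|$ and $\Delta(E)>\Delta(R)$. □

Let $R=\{y^1<\dots<y^k\}$. For $1\le j<k$, a *critical point* $\bar y^j$ is a point of $N$ between $y^j$ and $y^{j+1}$ that is farthest from $R$. Put $\bar y^0=\hat y^1$ and $\bar y^k=\hat y^2$. In the terminology of Kidd et al., the super-representation $\sup(R)$ is *complete equidistant* if all consecutive distances in

$$\bar y^0,\ y^1,\ \bar y^1,\ \dots,\ y^k,\ \bar y^k$$

are equal. The common distance is then $\Gamma(R)$. Their Theorem 1 states that such an $R$ is nondominated.

In all examples we identify a number $t$ with the point $(t,-t)$. These points are mutually nondominated. For each $p$ their distances are proportional to $|t-t'|$, and we drop the constant factor.

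**Example 1** Let $N=\{0,1,2,3,4\}$ and $R=\{1,3\}$. Then $\sup(R)=N$ is complete equidistant, with $\Gamma(R)=1$ and $\Delta(R)=2$. The set $S=\{1,4\}$ has $\Gamma(S)=1$ and $\Delta(S)=3$, so it dominates $R$. Likewise, for $N=\{0,\dots,8\}$, the representation $\{1,3,5,7\}$ is dominated by $\{1,4,7\}$, which is better in both uniformity and cardinality.

The theorem is therefore false as stated. The proof of Lemma 2 of Kidd et al. treats a point at distance *at least* the coverage error from a representative as not covered by it, and this needs a strict inequality. Their conclusion that $R$ minimizes the coverage error remains true, but uniqueness of the minimizer does not.

Uniqueness has an exact local description. Call $R$ *rigid* if

$$\Gamma\big((R\setminus\{y^j\})\cup\{y\}\big)>\Gamma(R)\qquad\text{for all } j \text{ and all } y\in N\setminus\{y^j\}.$$

**Proposition 1** *(a) A representation $R$ is rigid if and only if no other nonempty $S\subseteq N$ has $|S|\le|R|$ and $\Gamma(S)\le\Gamma(R)$. In particular, rigid representations are nondominated.*

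*(b) If $\sup(R)$ is complete equidistant and each of $\bar y^1,\dots,\bar y^{k-1}$ is a limit of points of $N$ from both sides, then $R$ is rigid. The second hypothesis follows from the first when $N$ is connected.*

**Proof:** Put $\gamma=\Gamma(R)$.

(a) Uniqueness clearly implies rigidity. Conversely, let $S\ne R$ be such a set, listed with repetitions as $s^1\le\dots\le s^k$. By symmetry we may assume that $s^j>y^j$ for some $j$, and we take the least such $j$. Let $y=\min(s^j,y^{j+1})$, or $y=s^k$ if $j=k$. We show that replacing $y^j$ by $y$ keeps every $z\in N$ within distance $\gamma$.

If $z\ge y$, then $z$ is closer to $y$ than to $y^j$. If $j>1$ and $z\le y^{j-1}$, then $z$ is closer to $y^{j-1}$ than to $y^j$. In both cases nothing is lost. Otherwise either $j=1$ and $z<y\le s^1$, or

$$s^{j-1}\le y^{j-1}<z<y\le s^j.$$

Then $z$ is at least as close to the new set as to $S$. Hence $R$ is not rigid.

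(b) By symmetry it suffices to replace $y^j$ by some $y>y^j$. Let $b$ be the first point of the new set after $y^j$. Then $d(\bar y^{j-1},b)>\gamma$. If $j=1$, the point $\hat y^1$ is now farther than $\gamma$ from the set. If $j>1$, a point $z\in N$ slightly to the right of $\bar y^{j-1}$ is farther than $\gamma$ from both of its neighbours $y^{j-1}$ and $b$ in the new set.

Finally, a compact connected $N$ is homeomorphic to an interval through its first coordinate, so all its points outside $E$ are limits from both sides. □

Rigidity does not involve uniformity, and it is not necessary for nondominance, as Example 2 will show.

## 4 A dual for the DRP

### 4.1 Walks

Add a symbol $\bot$ that precedes all points of $N$. For $x,x'\in N\cup\{\bot\}$, write $(x,x']=\{y\in N:x<y\le x'\}$. This set is empty if $x'\le x$.

Fix $\gamma\ge0$ and $\delta>0$. For $z\in N$ let $B(z)=\{y\in N:d(y,z)\le\gamma\}$, which is a compact interval in the order of $N$. We allow two kinds of *move* from $x$ to $x'$.

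- An *advance* is allowed if $B(z)\subseteq(x,x']$ for some $z\in N$, called its *pivot*.
- A *retreat* is allowed if any two points of $(x',x]$ are less than $\delta$ apart. This includes the case $x'\ge x$.

Either kind of move remains allowed if its starting point is shifted to the left.

A *$(\gamma,\delta)$-walk* is a finite sequence of moves, each labelled as an advance or a retreat, in which the first starts at $\bot$ and each later one starts where the previous one ended. Its *height* is the number of advances minus the number of retreats, counted with repetition. Its *size* is the number of distinct moves in it.

**Lemma 3** *If $\Gamma(S)\le\gamma$ and $\Delta(S)\ge\delta$, then every $(\gamma,\delta)$-walk has height at most $|S|$.*

**Proof:** Follow the count $|S\cap(\bot,x]|$ along the walk. It starts at zero. An advance raises it by at least one, because $S$ meets every $B(z)$. A retreat lowers it by at most one, because $(x',x]$ contains at most one point of $S$. □

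The converse is the key step. Only the points of a finite set $P$ have to be covered in it, while $S$ may use any point of $N$.

**Lemma 4** *Let $P\subseteq N$ be finite and nonempty, and let $k\ge1$. At least one of the following exists:*

*(i) a nonempty $S\subseteq N$ with $|S|\le k$, $\Delta(S)\ge\delta$ and $\Gamma(S,P)\le\gamma$;*

*(ii) a $(\gamma,\delta)$-walk of height greater than $k$ and size at most $2|P|$.*

**Proof:** Let $r(z)$ be the last point of $B(z)$. Let $g(x)$ be the last point $a<x$ of $N$ with $d(a,x)\ge\delta$, or $\bot$ if there is no such point. Both are well defined by compactness. By Lemma 1, a retreat from $x$ to $g(x)$ is always allowed.

Call a walk *tight* if each advance has a pivot $z\in P$ and ends at $r(z)$, and each retreat from a point $x$ ends at $g(x)$.

*Case 1: some tight walk has height greater than $k$.* Take such a walk with as few moves as possible. If its advances end at distinct points, it has at most $|P|$ advances and fewer retreats, so (ii) holds.

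Otherwise, choose two advances with the same end point $x$ that are as close together in the walk as possible. Let $C$ consist of the moves after the first of them, up to and including the second. Then $C$ leads from $x$ to $x$. Its advances have distinct end points, so there are at most $|P|$ of them.

Deleting $C$ leaves a shorter tight walk, whose height must be at most $k$. Hence $C$ has more advances than retreats, and so at most $2|P|-1$ moves. Now traverse $C$ exactly $k+1$ times, starting the very first move at $\bot$ instead of $x$. This walk satisfies (ii).

*Case 2: every tight walk has height at most $k$.* Let $h$ be the largest height of a tight walk. An advance from $\bot$ is always available, so $1\le h\le k$. A tight walk of positive height ends with an advance followed by fewer than $k$ retreats. Such walks therefore have only finitely many possible end points.

For $1\le j\le h$, let $s^j$ be the leftmost end point of a tight walk of height at least $j$, and let $W_j$ be such a walk ending at $s^j$. Let $W_0$ be the empty walk, ending at $s^0=\bot$. Clearly $s^1\le\dots\le s^h$. Also $s^1\ne\bot$, since otherwise repeating $W_1$ would give unbounded heights. We claim that $S=\{s^1,\dots,s^h\}$ satisfies (i).

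For $1\le j<h$, appending a retreat to $W_{j+1}$ gives a tight walk of height at least $j$. Hence $\bot<s^j\le g(s^{j+1})$, so $s^j<s^{j+1}$ and $d(s^j,s^{j+1})\ge\delta$. Thus $\Delta(S)\ge\delta$.

Given $z\in P$, let $j\in\{0,\dots,h\}$ be the largest index such that $s^j$ precedes all of $B(z)$. We may append to $W_j$ the advance with pivot $z$ that ends at $r(z)$. The result is tight and has height at least $j+1$. Hence $j<h$ and $s^{j+1}\le r(z)$. Since $s^{j+1}$ does not precede all of $B(z)$, it lies in $B(z)$. Thus $\Gamma(S,P)\le\gamma$. □

**Theorem 1** *Let $N$ be compact, $\gamma\ge0$, $\delta>0$ and $k\ge1$. Exactly one of the following exists:*

*(i) a nonempty $S\subseteq N$ with $\Gamma(S)\le\gamma$, $\Delta(S)\ge\delta$ and $|S|\le k$;*

*(ii) a $(\gamma,\delta)$-walk of height greater than $k$.*

**Proof:** By Lemma 3 they cannot both exist. Let $K\subseteq N^k$ consist of the tuples in which any two entries are equal or at least $\delta$ apart. This set is nonempty and compact. For $z\in N$, let $K_z\subseteq K$ be the closed set of tuples with an entry in $B(z)$.

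If (i) fails, then $\bigcap_{z\in N}K_z=\emptyset$. By compactness, $\bigcap_{z\in P}K_z=\emptyset$ for some finite nonempty $P$. Lemma 4 applied to $P$ gives (ii). □

### 4.2 A necessary and sufficient condition

We can now characterize the nondominated solutions to the DRP.

**Theorem 2** *Let $N$ be compact, and let $R$ be a proper representation with $\Gamma(R)=\gamma$, $\Delta(R)=\delta$ and $|R|=k$. Then $R$ is a nondominated solution to the DRP if and only if*

*(W1) there is a $(\gamma,\delta)$-walk of height $k$;*

*(W2) for every $0<\varepsilon<\gamma$ there is a $(\gamma-\varepsilon,\delta)$-walk of height greater than $k$; and*

*(W3) for every $\varepsilon>0$ there is a $(\gamma,\delta+\varepsilon)$-walk of height greater than $k$.*

*If $N$ is finite, three walks suffice: it is enough to use one $\varepsilon>0$ smaller than every positive difference between two of the numbers $d(a,b)$, $a,b\in N$.*

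**Proof:** By Lemma 2, $R$ is nondominated if and only if no finite nonempty $S\subseteq N$ dominates it. Consider the sets $S$ with $\Gamma(S)\le\gamma$, $\Delta(S)\ge\delta$ and $|S|\le k$. By Theorem 1 and Lemma 3, (W1) holds exactly when none of them has $|S|<k$. By Theorem 1, (W2) holds exactly when none has $\Gamma(S)<\gamma$, and (W3) holds exactly when none has $\Delta(S)>\delta$.

Let $N$ be finite. For every $\varepsilon$ as small as stated, a distance in $N$ is at most $\gamma-\varepsilon$ exactly when it is less than $\gamma$. Similarly, it is less than $\delta+\varepsilon$ exactly when it is at most $\delta$. All these values of $\varepsilon$ therefore allow the same walks, and the walks remain allowed when $\varepsilon$ increases. □

**Example 2** Let $N=\{0,\dots,4\}$ and $R=\{1,4\}$, so that $(\gamma,\delta,k)=(1,3,2)$. This representation is not rigid, by Example 1. Writing $\to$ for advances and $\dashrightarrow$ for retreats, the walks

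$$\bot\to1\to4,\qquad \bot\to0\to1\to2,\qquad \bot\to1\to4\dashrightarrow0\to3\dashrightarrow\bot\to1\to4$$

satisfy (W1), (W2) and (W3) with $\varepsilon=1/2$. Hence $R$ is nondominated.

### 4.3 Dual bounds

The coverage bound of Kidd et al. corresponds to a special walk. Let $z^0<\dots<z^{2k}$ be points of $N$ whose consecutive distances all exceed $\gamma$. Then

$$\bot\to z^1\to z^3\to\dots\to z^{2k-1}\to\hat y^2$$

is a walk of height $k+1$, with pivots $z^0,z^2,\dots,z^{2k}$. So the uniformity of any $2k+1$ points is a lower bound on the coverage error of any $k$ points. In particular, a complete equidistant super-representation supplies (W2). Example 1 shows that it need not supply (W1) or (W3).

This bound can be arbitrarily weak. For $N=\{0,1,M,M+1,2M\}$ with $M\ge2$ and $k=2$, it equals 1, whereas any two points have coverage error at least $M-1$. General walks close the gap, even under a uniformity constraint, and a size independent of $N$ suffices for any fixed relative accuracy.

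**Corollary 1** *Let $N$ be compact, $k\ge1$ and $\delta>0$. Suppose that $\gamma^*=\min\{\Gamma(S):1\le|S|\le k,\ \Delta(S)\ge\delta\}$ is positive. For every $0<\varepsilon<1$ there is a $((1-\varepsilon)\gamma^*,\delta)$-walk of height greater than $k$ and size at most $2k\lceil5/\varepsilon\rceil$.*

**Proof:** The minimum is attained, since $\Gamma$ is continuous on the compact set $K$ from the proof of Theorem 1. Put $\ell(y)=y_1-y_2$. For $a,b\in N$ the Manhattan distance is $|\ell(a)-\ell(b)|$, and it lies between $d(a,b)$ and $2d(a,b)$. Hence $\ell(N)$ is contained in $k$ intervals of length $4\gamma^*$.

Cut each interval into $\lceil5/\varepsilon\rceil$ equal parts. Form $P$ by choosing one corresponding point of $N$ for every part that meets $\ell(N)$. Every point of $N$ is within $4\varepsilon\gamma^*/5$ of $P$. Thus $\Gamma(S,P)\le(1-\varepsilon)\gamma^*$ implies $\Gamma(S)<\gamma^*$, which rules out alternative (i) of Lemma 4. □

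## 5 Computational complexity

### 5.1 The number of solver calls

In this subsection $Y$ is finite. A *call* specifies any function $\varphi:\mathbb R^2\to\mathbb R$ and any region $Q\subseteq\mathbb R^2$. Its *answer* is a minimizer of $\varphi$ over $Y\cap Q$, or the statement that $Y\cap Q$ is empty. This includes weighted sums, $\varepsilon$-constraint problems and the subproblems of the Voronoi cut method.

A list of calls with their answers is a *certificate* for $R$ if the answers force $R$ to be nondominated. Precisely, for every finite $Y'\subset\mathbb R^2$ for which all the answers are correct, $R$ must lie in the nondominated set $N'$ of $Y'$ and be a nondominated solution to the DRP on $N'$. Any valid sufficient condition that is checked through such calls produces a certificate.

Let $q(R)$ be the least number of calls in a certificate. Let $w(R)$ be the least sum of the sizes of three walks as in the last sentence of Theorem 2.

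**Theorem 3** *If $Y$ is finite and $R$ is a proper nondominated representation, then*

$$\tfrac1{15}\,w(R)\le q(R)\le 8\,w(R).$$

*The upper bound uses only calls that minimize $y_1+y_2$ subject to strict or weak upper bounds on the two objectives.*

**Proof:** Let $\gamma,\delta,k$ and the single value $\varepsilon$ be as in Theorem 2.

*Lower bound.* Take a certificate with $q$ calls, and let $Z$ be the set of points returned. The answers are correct for every $Y'$ with $Z\subseteq Y'\subseteq Y$. Taking $Y'=Z$ shows that $R\subseteq Z$, so $q\ge2$.

For each point of $Z$, choose a point of $N$ that equals or dominates it. Let $P$ consist of these points, the two points of $E$, and a point of $N$ at distance $\gamma$ from $R$. Then $R\subseteq P$ and $|P|\le q+3$. Apply Lemma 4 to $P$ with each of the parameter triples

$$(\gamma,\delta,k-1),\qquad(\gamma-\varepsilon,\delta,k),\qquad(\gamma,\delta+\varepsilon,k).$$

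Suppose that one application yields a set $S$. The answers are correct for $Y'=Z\cup P\cup S$, whose nondominated set is $N'=P\cup S$. We have $\Gamma(R,N')=\gamma$ and $\Gamma(S,N')=\Gamma(S,P)$, so $S$ dominates $R$ on $N'$. If $S$ is a single point, Lemma 2 on $N'$ shows that $E$ dominates $R$. Either way this contradicts the definition of a certificate.

All three applications therefore yield walks, and the first has height exactly $k$ by Lemma 3. Hence $w(R)\le6(q+3)\le15q$.

*Upper bound.* Write $x^+$ for the successor of $x$ in $N$, with $\bot^+=\hat y^1$. We use two operations.

- To *confirm* $a\in N$, minimize $y_1+y_2$ subject to $y_1\le a_1$ and $y_2\le a_2$. The answer is $a$, which forces $a\in N'$.
- To *fix* $a\in N\setminus\{\hat y^2\}$, confirm $a$ and $b=a^+$, and make a call on the region $\{y_1<b_1,\ y_2<a_2\}$. This region is infeasible, since a feasible point in it would equal or be dominated by a point of $N$ strictly between $a$ and $b$. These three calls force $a$ and $b$ to be consecutive in $N'$.

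First confirm $\hat y^1$ and $\hat y^2$, and make calls on the infeasible regions $\{y_1<\hat y^1_1\}$ and $\{y_2<\hat y^2_2\}$. Then $N'$ has the same first and last points as $N$.

Next confirm the points $y^1<\dots<y^k$ of $R$. For each $j<k$, fix the last point of $N$ before $y^{j+1}$ that is within $\gamma$ of $y^j$. Its successor is within $\gamma$ of $y^{j+1}$. By Lemma 1, the $4k+1$ calls made so far force $\Gamma(R,N')\le\gamma$.

Now take three walks of total size $w(R)$. For each distinct move, fix its end point unless that is $\bot$ or $\hat y^2$, and confirm a pivot if the move is an advance. This takes at most $4w(R)$ calls. With parameters $(\gamma',\delta')$, an advance from $x$ to $x'$ with pivot $z$ is allowed exactly when

$$x<z\le x',\qquad \big(x=\bot\text{ or }d(x,z)>\gamma'\big),\qquad \big(x'=\hat y^2\text{ or }d(z,(x')^+)>\gamma'\big).$$

A retreat from $x$ to $x'$ is allowed exactly when $x'\ge x$ or $d((x')^+,x)<\delta'$. All points and successors in these conditions are the same in $N'$ as in $N$. So the three walks are allowed in $N'$, the last two for every sufficiently small $\varepsilon>0$.

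By Lemma 3, every $S\subseteq N'$ with $\Gamma(S,N')\le\gamma$, $\Delta(S)\ge\delta$ and $|S|\le k$ satisfies all three bounds with equality. Since $R$ is such a set, it is nondominated on $N'$. Hence $q(R)\le4w(R)+4k+1$.

It remains to show that $w(R)>k$. A part of the first walk that returns to its starting point cannot have more advances than retreats, or repeating it would contradict Lemma 3. Deleting such parts leaves a walk of height at least $k$ with no repeated move. So the first walk has size at least $k$, and the other two are nonempty. □

Lemma 4 with $P=N$ gives $w(R)\le6|N|$. The next construction shows that linear size can be unavoidable.

### 5.2 Hardness of recognition

Let $m\ge1$, $T=4m$ and $U\subseteq\{0,\dots,m-1\}$. Define

$$N_U=\{0,T,2T,4T,6T\}\ \cup\ \{3T+2i,\ 5T+2i:0\le i\le m\}\ \cup\ \{4T+2i+1:i\in U\cup\{m\}\},$$

and let $R=\{T,3T,5T\}$. Then $\Gamma(R)=T$, $\Delta(R)=2T$, and $\sup(R)=\{0,T,\dots,6T\}$ is complete equidistant.

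**Lemma 5** *The representation $R$ is nondominated on $N_U$ if and only if $U=\{0,\dots,m-1\}$.*

**Proof:** Suppose that some $i\in\{0,\dots,m-1\}$ is missing from $U$. Let $S=\{s,\ 3T+2i,\ 5T+2i+2\}$, where $s=0$ if $i=0$ and $s=T$ otherwise. The points $0$, $T$ and $2T$ are within $T$ of $S$. So are all points of $[3T,4T+2i]$ and $[4T+2i+2,6T]$, and $N_U$ has no others. Since $\Delta(S)=2T+2$, the set $S$ dominates $R$.

Now suppose that nothing is missing, and let $|S|\le3$ and $\Gamma(S)\le T$. A point is within $T$ of at most three of the seven multiples of $T$, so $|S|=3$. Two of the points $0,2T,4T,6T$ share a nearest point in $S$, so $\Gamma(S)=T$.

If $\Delta(S)>2T$, the middle point of $S$ lies strictly between $2T$ and $4T$, and so equals $3T+2i$ for some $0\le i\le m$. The last point then exceeds $5T+2i$ and is even, so it is at least $5T+2i+2$. But now $4T+2i+1\in N_U$ is farther than $T$ from $S$, a contradiction. Hence $S$ does not dominate $R$. □

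Take $Y=N_U$ with $U=\{0,\dots,m-1\}$. A certificate must return each point $4T+2i+1$ with $i<m$, since otherwise that point could be deleted without changing any answer. Thus $q(R)\ge m=(|N_U|-8)/3$, although $|R|=3$.

**Theorem 4** *Fix $p\in\{1,2,\infty\}$. Given a biobjective 0–1 linear program with integer data, and a list of feasible solutions with image $R$, it is $\Pi_2^p$-complete to decide whether $R$ is a nondominated solution to the DRP. Hardness holds even when $R\subseteq N$, $|R|=3$ and $\sup(R)$ is complete equidistant.*

**Proof:** *Membership.* With an NP oracle, binary search solves lexicographic problems with bounds on the objectives in polynomial time. We can therefore find $\hat y^1$ and $\hat y^2$, the successor of a nondominated point, and the last nondominated point with first coordinate at most a given integer. In particular, we can test membership in $N$.

For $a<b$ in $N$, the difference $d(a,z)-d(z,b)$ increases as $z$ runs from $a$ to $b$. A further binary search finds the last such $z$ with $d(a,z)\le d(z,b)$. As in the Voronoi cut method, this point or its successor is a critical point. So coverage errors can be computed in polynomial time with the oracle, using squared distances when $p=2$.

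A negative answer means that $R$ is not a representation, or that some list of at most $|R|$ feasible solutions gives a representation dominating it. The complement of the problem is thus in $\mathrm{NP}^{\mathrm{NP}}$.

*Hardness.* Deciding whether $\forall u\,\exists v\ F(u,v)$ holds for a Boolean formula $F$ is $\Pi_2^p$-complete (Stockmeyer, 1976). Let $u$ have $n$ bits, put $m=2^n$, and let $U$ be the set of integers $u\in\{0,\dots,m-1\}$ for which some $v$ satisfies $F(u,v)$.

From the definition of $N_U$, we can build in polynomial time a Boolean circuit on $v$ and the bits of an integer $t$ that accepts for some $v$ exactly when $t\in N_U$. Express its gates by the usual linear inequalities in 0–1 variables, require acceptance, and minimize $(t,-t)$. The nondominated set is $N_U$. Feasible solutions for $t=T,3T,5T$ are obtained by evaluating the circuit, which accepts these values for every $v$. By Lemma 5, $R$ is nondominated if and only if the quantified formula is true. □

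## 6 Conclusion

On a compact biobjective frontier, walks give an exact dual for the DRP and a necessary and sufficient condition for nondominance. Equal spacing supplies one of the three parts of this condition. It implies nondominance on connected frontiers, but not on all discrete ones. For finite problems, the smallest walks are certificates of optimal size up to a constant factor, while recognition for 0–1 programs is $\Pi_2^p$-complete.

Two limits remain. Theorem 3 counts the calls needed to verify a certificate, not those needed to find one. Also, a mixed-integer frontier may contain half-open segments and so fail to be compact. With $\Gamma$ defined as a supremum, Lemma 3 still makes (W1)–(W3) sufficient there, but we do not claim that they are necessary.
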